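# The large-$N$ limit of the Max-Sum algorithm for the binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-$N$ behaviour of the exact Max-Sum (MS) algorithm of Baldassi and Braunstein on a perceptron with $N$ binary synapses and $M\simeq\alpha N$ random patterns. The algorithm is run with parallel updates, zero initial messages and Gaussian symmetry-breaking noise. For any fixed number of iterations and any reinforcement schedule independent of $N$, we prove that MS is asymptotically equivalent to an iteration on $N+M$ numbers, which has a Gaussian state evolution. Its reaction term comes from the gaps between consecutive order statistics. Without reinforcement we solve the limit dynamics, taking $N\to\infty$ before the number of iterations. In the classification problem, at every $\alpha>0$, a positive fraction of the synapses keeps flipping and more than a quarter of the patterns stay misclassified. The variance of the fields stays bounded if and only if $\alpha<4/\pi$. In the generalization problem, the overlap with the teacher tends to one if and only if $\alpha$ exceeds an explicit threshold, numerically $2.642$.

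## I. Introduction

Training a perceptron with binary synapses is a constraint satisfaction problem in which every constraint involves every variable. Message passing algorithms therefore exchange a number of messages of order $MN$, each of which is individually small. For Belief Propagation (BP) this leads to a simplification. Each factor node averages over a sum of many terms, the sum is nearly Gaussian, and the equations reduce to an iteration on single-site quantities [2,3]. Iterations of this kind are called approximate message passing (AMP) [4]. Their large-$N$ behaviour is given by a recursion known as state evolution [5,6].

Baldassi and Braunstein [1] introduced a reinforced Max-Sum algorithm for the same problem. Its factor nodes maximize instead of averaging, so the Gaussian approximation of a sum does not apply, and they showed how to compute the messages exactly and quickly. In their simulations the algorithm stores up to about $0.75N$ patterns. It is natural to ask whether this exact algorithm has a simple large-$N$ limit all the same.

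The available theory does not answer this question. The equivalence between edge-based message passing and AMP has been proved for polynomial functions of sums of messages [7,8], and for BP on the $\ell_2$ minimization problem [9]. The max-sum version of AMP in [10] is obtained from a heuristic quadratic expansion, which has no direct meaning for binary variables. AMP with hard decisions was studied heuristically in [11], and its state evolution is proved in [12], but there the reaction term is put into the algorithm by its designer. For the binary perceptron, a state evolution is also known for iterated linear programming [13]. None of these results covers the exact MS equations.

In this paper we show that the limit exists, with or without reinforcement, and we compute it. An MS message is the positive part of a median. To leading order, $N^{-1/2}$, the median is a linear function of the margin of the pattern, as in Bahadur's representation of sample quantiles [14]. The recipient of the message is left out of the median, and this shifts it by a gap between order statistics, of order $1/N$. The sum of these $M$ gaps converges to the Onsager reaction coefficient.

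A proof must therefore control the local fields on scales that state evolution does not see. We use two exact properties of MS. A pattern that has always been satisfied with some slack has sent no message. A synapse whose field has stayed away from zero has affected the messages only through the sign of that field. Each property leaves some randomness unused, even though the noise is drawn only once.

Section II fixes the model, and Section III states the limit theorem. Section IV solves the limit dynamics without reinforcement and derives two consequences for the reinforced algorithm. The proof of the limit theorem is in the Appendix.

## II. The network model

Let $N=2n+1\to\infty$ and $M/N\to\alpha\in(0,\infty)$. The inputs $\xi_i^\mu$ are independent and uniform in $\{-1,1\}$. We consider two choices for the desired outputs $\sigma^\mu$.

* In the *classification* problem they are independent uniform signs, independent of the inputs.
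* In the *generalization* problem $\sigma^\mu=\operatorname{sign}(\xi^\mu\cdot W^*)$ for a teacher $W^*\in\{-1,1\}^N$. By symmetry we take $W^*=(1,\dots,1)$.

Put $a_i^\mu=\sigma^\mu\xi_i^\mu$, and let $A$ be the $M\times N$ matrix with entries $a^\mu_i/\sqrt N$. In both problems its rows are i.i.d. Its operator norm is bounded by a constant with high probability, that is, with probability tending to one. A weight vector $W\in\{-1,1\}^N$ misclassifies pattern $\mu$ when $(AW)_\mu<0$.

We write $x_+=\max(x,0)$ and $\operatorname{sign}0=1$. Functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. Convergence of empirical laws means convergence in probability in the quadratic Wasserstein distance.

## III. The Max-Sum algorithm at large $N$

The external fields $\gamma_i$ are independent standard Gaussians, independent of the patterns. Starting from $\phi^0_{\mu\to i}=0$ and $\psi^0=\gamma$, the equations of [1] are

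$$
\phi^{t+1}_{\mu\to i}=\frac12\Big(\max_{W:\,W_i=1,\ a^\mu\cdot W>0}-\max_{W:\,W_i=-1,\ a^\mu\cdot W>0}\Big)\sum_{j\ne i}W_j\big(\psi_j^t-\phi^t_{\mu\to j}\big),\tag{1}
$$

$$
\psi_i^{t+1}=\rho_{t+1}\psi_i^t+\gamma_i+\sum_\mu\phi^{t+1}_{\mu\to i}.\tag{2}
$$

The weights are $W^t=\operatorname{sign}\psi^t$ and the margins are $m^t=AW^t$. The reinforcement coefficients $\rho_t\ge0$ are arbitrary but independent of $N$; in [1], $\rho_t=rt$. The equations are positively homogeneous, so the amplitude of the noise has no effect on $W^t$.

### A. Messages as medians

Fix $\mu$ and $t$, and put

$$
y_{\mu j}=-a_j^\mu\big(\psi_j^t-\phi^t_{\mu\to j}\big).
$$

If $a_i^\mu W_i=1$, the constraint requires $a_j^\mu W_j=1$ for at least $n$ indices $j\ne i$. Otherwise it requires $n+1$ of them. Requiring $k$ such indices lowers the unconstrained maximum by twice the sum of the $k$ smallest values of $(y_{\mu j})_+$, $j\neq i$. Hence

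$$
\phi^{t+1}_{\mu\to i}=a_i^\mu\,\big(\text{the $(n+1)$-th smallest of the } y_{\mu j},\ j\ne i\big)_+ .\tag{3}
$$

This restates the binary update found in [1]. Let $y_\mu^-\le y_\mu^+$ be the $(n+1)$-th and $(n+2)$-th smallest of all $N$ values. Then

$$
\phi^{t+1}_{\mu\to i}=a_i^\mu\Big(\ell^{t+1}_\mu+d^{t+1}_\mu\,\mathbf 1\{y_{\mu i}\le y^-_\mu\}\Big),\qquad
\ell_\mu^{t+1}=(y_\mu^-)_+,\quad d_\mu^{t+1}=(y_\mu^+)_+-(y_\mu^-)_+ .\tag{4}
$$

We set $\ell^0=d^0=0$.

### B. The limit process

A typical synapse is described by a standard Gaussian $\Gamma$ and an independent centred Gaussian sequence $G_1,G_2,\dots$. Its field is $\Psi_t$ and its value is $S_t=\operatorname{sign}\Psi_t$.

A typical pattern is described by a centred Gaussian sequence $Z_*,Z_0,Z_1,\dots$. Its output is $\sigma=\operatorname{sign}Z_*$, its margin is $Y_t$ and its rescaled message is $\Lambda_t$. The covariances are

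$$
\mathbb E Z_*^2=1,\qquad \mathbb E Z_sZ_t=\mathbb E S_sS_t,\qquad \mathbb E G_sG_t=\alpha\,\mathbb E\Lambda_s\Lambda_t,
$$

with $\mathbb E Z_*Z_t=\mathbb ES_t$ for generalization and $\mathbb EZ_*Z_t=0$ for classification. Starting from $\Psi_0=\Gamma$ and $\Lambda_0=0$, define

$$
\begin{aligned}
Y_t&=\sigma Z_t+\sum_{s=1}^tR_{ts}\Lambda_s,\qquad\qquad \Lambda_{t+1}=\big(\Lambda_t-Y_t/\chi_t\big)_+,\\
\Psi_{t+1}&=\rho_{t+1}\Psi_t+\Gamma+\beta_{t+1}S_t+G_{t+1}+\kappa_{t+1}+\sum_{s=0}^tK_{ts}S_s .
\end{aligned}\tag{5}
$$

Here $\chi_t$ is twice the density of $\Psi_t$ at zero, and

$$
\beta_{t+1}=\frac{\alpha\,\mathbb P(\Lambda_{t+1}>0)}{\chi_t},\qquad
R_{ts}=\Big\langle\frac{\partial S_t}{\partial G_s}\Big\rangle,\qquad
K_{ts}=\alpha\Big\langle\frac{\partial(\sigma\Lambda_{t+1})}{\partial Z_s}\Big\rangle .
$$

For generalization $\kappa_{t+1}=\alpha\langle\partial(\sigma\Lambda_{t+1})/\partial Z_*\rangle$, and for classification $\kappa_{t+1}=0$. For a Gaussian vector $Z$ with invertible covariance $\Sigma$, the brackets mean $\langle\nabla f\rangle=\Sigma^{-1}\mathbb E[Zf]$. By integration by parts, this is the expected gradient with jumps counted as delta functions.

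The process is well defined, by the following induction. The pair $(Z_*,Z_0)$ is nondegenerate. If $(Z_*,Z_0,\dots,Z_t)$ is nondegenerate, the event

$$
\{\sigma Z_s>0\text{ for } 0\le s<t,\quad \sigma Z_t<0\}\tag{6}
$$

has positive probability. On it $\Lambda_1=\dots=\Lambda_t=0<\Lambda_{t+1}$, so $(G_1,\dots,G_{t+1})$ is nondegenerate. Given $\Gamma,G_1,\dots,G_t$, the field $\Psi_{t+1}$ is then Gaussian with a fixed positive variance. Its density is therefore continuous, bounded and positive. Moreover $S_{t+1}$ is not in the span of $1,S_0,\dots,S_t$, which closes the induction.

Differentiating (5) gives

$$
R_{tt}=\chi_t\quad(t\ge1),\qquad K_{tt}=-\beta_{t+1}.\tag{7}
$$

### C. The limit theorem

Starting from $\hat\psi^0=\gamma$ and $\hat\lambda^0=0$, define the reduced iteration

$$
\begin{aligned}
\hat\lambda^{t+1}&=\big(\hat\lambda^t-\chi_t^{-1}A\operatorname{sign}\hat\psi^t\big)_+,\\
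\hat\psi^{t+1}&=\rho_{t+1}\hat\psi^t+\gamma+A^{\mathsf T}\hat\lambda^{t+1}+\beta_{t+1}\operatorname{sign}\hat\psi^t .
\end{aligned}\tag{8}
$$

**Theorem 1.** *Consider either problem, with any $\alpha>0$ and any fixed schedule $\rho_t\ge0$. Put $\beta_0=0$. For every fixed $t$, in probability as $N\to\infty$,*

$$
\frac{\|\psi^t-\hat\psi^t\|}{\sqrt N}\to0,\qquad
\frac{\|\sqrt N\ell^t-\hat\lambda^t\|}{\sqrt N}\to0,\qquad
\max_\mu(\ell^t_\mu+d^t_\mu)\to0,\qquad
\frac12\sum_\mu d_\mu^t\to\beta_t .\tag{9}
$$

*The empirical law of $(\psi_i^s)_{s\le t}$ converges to the law of $(\Psi_s)_{s\le t}$. The empirical law of $(m^s_\mu,\sqrt N\ell^s_\mu)_{s\le t}$ converges to that of $(Y_s,\Lambda_s)_{s\le t}$. In particular, the fraction of patterns misclassified by $W^t$ converges in probability to $e_t=\mathbb P(Y_t<0)$.*

## IV. Results for the two learning problems

Suppose first that $\rho_t=0$ for all $t$, and put $G_0=\kappa_0=0$. Then (5) becomes

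$$
\Psi_t=\Gamma+G_t+\kappa_t,\qquad Y_t=\sigma Z_t+\chi_t\Lambda_t,\qquad \Lambda_{t+1}=(-\sigma Z_t)_+/\chi_t .\tag{10}
$$

Indeed, the first identity at time $t$ gives $R_{ts}=0$ for $s<t$. With (7) this gives the other two. Then $K_{ts}=0$ for $s<t$, and (7) gives the first identity at time $t+1$. We write $v_t=\operatorname{Var}\Psi_t$.

### A. Classification without reinforcement

Put $p=\pi\alpha/4$ and

$$
k(q)=\frac1\pi\Big(\sqrt{1-q^2}+q(\pi-\arccos q)\Big).
$$

For standard Gaussians $Z,Z'$ with correlation $q$, one has $\mathbb E Z_+Z'_+=k(q)/2$. Let $f_t=\mathbb P(S_t\ne S_{t-1})$. By Theorem 1, this is the limiting fraction of synapses that flip at iteration $t$.

**Theorem 2.** *In the classification problem without reinforcement, the following hold for every $\alpha>0$.*

1. *$\Psi_t$ is a centred Gaussian with variance $v_t=1+p+\dots+p^t$. This is bounded in $t$ if and only if $\alpha<4/\pi$.*
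2. *As $t\to\infty$, $f_t$ converges to the unique root $f_*\in(0,\frac12)$ of*
$$1-\cos\pi f=\min(p,1)\,\big(1-k(1-2f)\big).$$
3. *For every $t\ge1$,*
$$e_t\ge\frac14+\frac{\arccos(1-2f_t)}{4\pi}>\frac14 .$$

*Proof.* The sequences $(\sigma Z_t)$ and $(Z_t)$ have the same law, so we drop $\sigma$. Since $\chi_t^2=2/(\pi v_t)$, we get $v_{t+1}=1+\alpha/(2\chi_t^2)=1+pv_t$. This proves the first statement.

The correlation of $\Psi_t$ and $\Psi_{t-1}$ is $x_t=\cos\pi f_t$. That of $Z_t$ and $Z_{t-1}$ is $1-2f_t$. By (10), $x_t\in(0,1)$ and

$$
x_{t+1}=p_t'+p_t\,k(1-2f_t),\qquad p_t'=(v_tv_{t+1})^{-1/2},\quad p_t=p\,(v_{t-1}/v_{t+1})^{1/2}.
$$

Here $p_t\to\bar p=\min(p,1)$ and $p_t'\to1-\bar p$. The Cauchy–Schwarz inequality gives $p_t+p'_t\le1$. Since $k(1)=1$ and $k'\ge\frac12$ on $[0,1]$,

$$
1-x_{t+1}\ge p_tf_t\ge c\sqrt{1-x_t}
$$

for some $c>0$. Hence $\limsup x_t<1$.

We also have $x_{t+1}=h(x_t)+o(1)$, where $h(x)=1-\bar p+\bar p\,k(\frac2\pi\arcsin x)$. The function $h$ is continuous, increasing and strictly convex on $[0,1]$, with $h(0)>0$, $h(1)=1$ and $h'(1^-)=\infty$. It therefore has exactly one fixed point in $[0,1)$, and this point is positive. Both $\liminf x_t$ and $\limsup x_t$ are fixed points of $h$, which proves the second statement.

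Finally, $Y_t=Z_t+(v_{t-1}/v_t)^{1/2}(-Z_{t-1})_+$ is negative whenever $Z_t<\min(0,Z_{t-1})$. By exchangeability, this event has probability $\frac12\mathbb P(\min(Z_t,Z_{t-1})<0)$, which equals the stated bound. ∎

The equation for $f_*$ gives $f_*\sim\alpha/\pi$ as $\alpha\to0$. For all $\alpha\ge4/\pi$ its root is numerically $0.33$. The value $4/\pi$ is the zero-temperature replica symmetric estimate of the capacity found by Gardner and Derrida [15], which Krauth and Mézard [16] corrected to about $0.83$. Theorem 2 shows that the older value is an exact dynamical threshold of MS.

### B. Generalization without reinforcement

For $s\ge0$ define

$$
\theta(s)=\arccos\operatorname{erf}(s/\sqrt2),\qquad
H(s)=\frac{\sin^2\theta}{\pi(\theta-\sin\theta\cos\theta)}\bigg|_{\theta=\theta(s)},\qquad
\alpha_{\rm MS}=\max_{s>0}\frac{s^2}{H(s)} .
$$

The function $H$ is increasing, because its derivative with respect to $\theta$ has the sign of $\theta\cos\theta-\sin\theta<0$. Also $H(s)\ge c/\theta(s)\ge c'e^{s^2/4}$, so the maximum is attained at some $\bar s>0$.

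At $s=7/4$ one finds $\theta\simeq0.4030$ and $s^2/H(s)\simeq2.642$. Thus $\alpha_{\rm MS}>2.6$, which is all that the proof needs. Numerical maximization gives $\bar s\simeq1.75$ and $\alpha_{\rm MS}\simeq2.642$.

**Theorem 3.** *In the generalization problem without reinforcement, let $q_t$ be the limit in probability of $W^t\cdot W^*/N$. If $\alpha>\alpha_{\rm MS}$, then $q_t\to1$ as $t\to\infty$. If $\alpha\le\alpha_{\rm MS}$, then $q_t\le\operatorname{erf}(\bar s/\sqrt2)<1$ for all $t$.*

*Proof.* Put $s_t=\kappa_t/\sqrt{v_t}$ and $\theta=\theta(s_t)$. Then $q_t=\cos\theta$ and $\chi_t^2=2e^{-s_t^2}/(\pi v_t)$. By (10),

$$
\chi_t\,\sigma\Lambda_{t+1}=-Z_t\,\mathbf 1\{Z_tZ_*<0\}.
$$

This function jumps by $|Z_t|$ at $Z_*=0$, so $\kappa_{t+1}=\alpha\sin\theta/(\pi\chi_t)$. Its second moment is $(\theta-\sin\theta\cos\theta)/\pi$. Starting from $s_0=0$ and $v_0=1$, we obtain

$$
v_{t+1}=1+\frac\alpha2(\theta-\sin\theta\cos\theta)\,e^{s_t^2}\,v_t,\qquad
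s_{t+1}^2=\Big(1-\frac1{v_{t+1}}\Big)\alpha H(s_t).\tag{11}
$$

If $\alpha\le\alpha_{\rm MS}$ and $s_t\le\bar s$, then $s_{t+1}^2\le\alpha H(\bar s)\le\bar s^2$. This proves the second claim.

Now let $\alpha>\alpha_{\rm MS}$, and put $u=\sin^2\theta$. Pólya's inequality [17] states that $\operatorname{erf}(s/\sqrt2)^2\le1-e^{-2s^2/\pi}$, so $e^{s_t^2}\ge u^{-\pi/2}$. Moreover,

$$
\theta-\sin\theta\cos\theta=\int_0^{\sqrt u}\frac{2x^2\,dx}{\sqrt{1-x^2}}\ge\frac23u^{3/2}(1+0.3u).
$$

With $\epsilon=(\pi-3)/2$, the weighted inequality of arithmetic and geometric means gives

$$
1+0.3u\ge(1-\epsilon)^{-(1-\epsilon)}(0.3u/\epsilon)^\epsilon\ge1.18\,u^\epsilon .
$$

The coefficient of $v_t$ in (11) is therefore at least $1.18\,\alpha/3>1$, and $v_t\to\infty$. Since $s_1>0$ and

$$
s_{t+1}^2\ge\Big(1-\frac1{v_{t+1}}\Big)\frac{\alpha}{\alpha_{\rm MS}}\,s_t^2,
$$

we conclude that $s_t\to\infty$. ∎

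For comparison, the threshold of Bayes-optimal AMP is about $1.49$ [18], and the simulations in [1] with slow reinforcement show a transition near $1.5$.

### C. The effect of reinforcement

**Corollary 4.**

1. *In both problems, for every $\alpha>0$ and every schedule independent of $N$, one has $e_t>0$ for all $t$. Hence the number of iterations needed to reach a solution diverges in probability with $N$.*
2. *In the classification problem with $\rho_t=rt$ and fixed $0<r<\frac12$, one has $e_2\to0$ as $\alpha\to0$.*

*Proof.* On the event (6), $Y_t=\sigma Z_t<0$. This proves the first statement.

For the second, put $c_1=1+\rho_1$ and $c_2=1+\rho_2c_1$. Dropping $\sigma$ as before, (5) and (7) give

$$
\Psi_1=c_1\Gamma+G_1,\qquad \Psi_2=c_2\Gamma+\rho_2G_1+G_2,\qquad
Y_2=Z_2+\frac{\rho_2\chi_2}{\chi_0}(-Z_0)_++\frac{\chi_2}{\chi_1}(-Z_1)_+ .
$$

As $\alpha\to0$, the variances of $G_1$ and $G_2$ vanish, $\chi_t\to\chi_0/c_t$ for $t=1,2$, and the correlations of $Z_0,Z_1,Z_2$ tend to one. So $Y_2$ converges in law to $Z+\frac{\rho_2+c_1}{c_2}(-Z)_+$, with $Z$ standard Gaussian. This is almost surely positive, because $\rho_2+c_1-c_2=\rho_1(1-\rho_2)>0$. ∎

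At small load, plain MS brings a violated pattern just to the decision boundary, and the other patterns push it to the wrong side half of the time. This accounts for the $\frac14$ in Theorem 2. Reinforcement makes the correction overshoot, and so supplies a margin.

## V. Conclusions

Although an MS factor node performs no averaging, the exact algorithm has a Gaussian large-$N$ limit on the binary perceptron. The medians measure the density of the fields at zero, and the gaps next to them generate the reaction term. Without reinforcement the limit is explicit. It never settles in the classification problem, and it has a sharp learning threshold in the generalization problem.

All our statements take $N\to\infty$ at a fixed number of iterations. Theorem 3 therefore concerns an overlap tending to one, and does not assert exact recovery. Likewise, Corollary 4 shows that the solving time diverges, but does not give the power law measured in [1]. That law, and the observed algorithmic capacity near $0.75$, involve times growing with $N$ and are not derived here.

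## Appendix: Proof of Theorem 1

Constants $c,C>0$ may depend on $\alpha$, $t$ and the schedule.

### 1. State evolution of the reduced iteration

We use the following case of [19, Theorem 2.4].

> Let $J$ be a symmetric $D\times D$ matrix with independent uniform entries $\pm D^{-1/2}$ on and above the diagonal. Let $u_1$ and a finite family of vectors $w$ be independent of $J$. Suppose that their joint empirical law converges almost surely, with all moments, to a law with finite exponential moments. Iterate
> $$x_k=Ju_k-\sum_{l<k}b_{kl}u_l,\qquad u_{k+1}=U_{k+1}(x_1,\dots,x_k,w),$$
> where the $U_k$ are continuous, of polynomial growth, and Lipschitz in the $x$ variables. Let $(X_k)$ be centred Gaussian, independent of the limit of $(u_1,w)$, with nonsingular covariances $\mathbb EX_kX_l=\mathbb EU_kU_l$. Let $b_{kl}=\mathbb E\,\partial_lU_k$. Then the empirical law of $(u_1,w,x_1,\dots,x_k)$ converges to the corresponding joint law.

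To apply it, take $D=N+M$ and let $\xi/\sqrt D$ be the off-diagonal block of $J$. Include the block indicator in $w$, let each $u_k$ be supported on one block, and scale it by $\sqrt{D/N}$. This gives the same statement for iterations that multiply by $X=\xi/\sqrt N$ and by $X^{\mathsf T}$.

Put $\hat W^t=\operatorname{sign}\hat\psi^t$ and

$$
z^t=X\hat W^t-\sum_{s=1}^tR_{ts}\,\sigma\hat\lambda^s,\qquad
g^{t+1}=X^{\mathsf T}(\sigma\hat\lambda^{t+1})-\kappa_{t+1}\mathbf 1-\sum_{s=0}^tK_{ts}\hat W^s .
$$

For generalization put $z^*=X\mathbf 1$. For classification let $z^*$ be an independent Gaussian side vector with $\sigma=\operatorname{sign}z^*$. By (8), the vectors $\hat\psi^t$, $A\hat W^t$ and $\hat\lambda^t$ are obtained from $\gamma,g,z$ by the coordinatewise formulas (5). We thus have an iteration of the quoted form, with nonlinearities $S_t$ and $\sigma\Lambda_t$, except that these are not Lipschitz.

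We remove this restriction by smoothing, as in [12]. Each nonlinearity $f$ is piecewise affine, with jumps on finitely many hyperplanes. Let $f^\varepsilon$ be $f$ times a compactly supported Lipschitz cutoff with values in $[0,1]$. Choose the cutoff to vanish on those hyperplanes, and to equal one at points of norm at most $1/\varepsilon$ whose distance from them is at least $\varepsilon$. By induction and dominated convergence, the covariances and coefficients $\Sigma^{-1}\mathbb E[Zf^\varepsilon]$ of the smoothed iteration converge to those of (5). The quoted theorem therefore applies to the smoothed iteration for small $\varepsilon$.

Suppose that the iterates $x$ and $x^\varepsilon$ computed so far satisfy $\|x-x^\varepsilon\|^2/N\to0$ in probability, as $N\to\infty$ and then $\varepsilon\to0$. The empirical law of $x$ then converges to the claimed limit, which gives no mass to the hyperplanes. By uniform integrability, $\|f(x)-f^\varepsilon(x^\varepsilon)\|^2/N\to0$ in the same sense. Since $\|X\|\le C$, the estimate passes to the next iterate. Hence the empirical laws of the iteration (8) converge to those of (5).

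It remains to prove (9). It holds at time $0$. We assume it up to time $t$ and prove it at time $t+1$. Since $\Psi_s$ has no atom at zero, the assumption implies that $\|W^s-\hat W^s\|$ and $\|m^s-A\hat W^s\|$ are $o_P(\sqrt N)$ for $s\le t$. The statements of Theorem 1 on empirical laws therefore hold up to time $t$. So does the statement on errors, since $Y_s$ has no atom.

From now on we write $\chi,\ell,d,m$ for the quantities at time $t$, and $\ell',d'$ for those at time $t+1$.

### 2. Patterns that have sent no message

**Lemma 5.** *Let $t\ge1$, and let $B\subset\{1,\dots,N\}$ be determined by $\psi^0,\dots,\psi^{t-1}$. For every fixed $K$,*

$$
\#\{j\in B:|\psi_j^t|\le K/\sqrt N\}=O_P\big(|B|/\sqrt N\big).
$$

*Proof.* Call $\mu$ *silent* if all its messages vanish up to time $t-1$, and let $\mathcal S$ be the set of silent patterns. Let $\mathcal F$ be generated by $\gamma$, $\mathcal S$ and the rows $a^\mu$ with $\mu\notin\mathcal S$. Deleting the silent patterns does not change $\psi^0,\dots,\psi^{t-1}$. These fields, and the time-$t$ messages of the other patterns, are therefore $\mathcal F$-measurable.

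For a fixed set $\mathcal S_0$, run the algorithm without the patterns in $\mathcal S_0$. Let $E$ be the set of rows for which (3) returns only zeros when fed any of the fields $\psi^0,\dots,\psi^{t-2}$ of that run. Then $\mathcal S=\mathcal S_0$ exactly when no pattern of that run is silent and $a^\mu\in E$ for every $\mu\in\mathcal S_0$. Given $\mathcal F$, the silent rows are thus i.i.d., with their original law conditioned on $E$. It follows that $\psi_j^t$ is an $\mathcal F$-measurable term plus a sum of conditionally i.i.d. messages $\phi^t_{\mu\to j}$, $\mu\in\mathcal S$.

Put $l=1/(\chi_{t-1}\sqrt N)$. Let $\pi_0$ be the conditional probability that a silent pattern sends only zeros at time $t$, and $\pi_1$ the probability that it has $\ell^t_\mu>l$. By nondegeneracy, as for (6), both events

$$
\{Y_s>1\text{ for }s\le t-1\},\qquad \{Y_s>1\text{ for }s\le t-2,\ \ \Lambda_t>1/\chi_{t-1}\}
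$$

have positive probability. By (3), a pattern with zero messages at time $s$ and $a^\mu\cdot W^s\ge3$ has zero messages at time $s+1$. The induction hypothesis thus gives at least $cN$ silent patterns of each of the two kinds, with high probability. Both counts are conditionally binomial. By Chebyshev's inequality, $|\mathcal S|\min(\pi_0,\pi_1)\ge cN/2$ with high probability.

Write $Q(V,l)=\sup_x\mathbb P(V\in[x,x+l])$. The Kolmogorov–Rogozin inequality [20] states that, for independent $V_i$ and $0<l\le l'$,

$$
Q\Big(\sum_iV_i,\,l'\Big)\le C\,\frac{l'}l\Big(\sum_i\big(1-Q(V_i,l)\big)\Big)^{-1/2}.
$$

An interval of length $l$ cannot contain both $0$ and a point of modulus greater than $l$. Each of our summands therefore has $1-Q\ge\min(\pi_0,\pi_1)$. With high probability we get $\mathbb P(|\psi_j^t|\le K/\sqrt N\mid\mathcal F)\le C_K/\sqrt N$ for all $j$. Markov's inequality completes the proof. ∎

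### 3. Independence of the small fields

Write $\psi_j^s=c_s\gamma_j+h_j^s$, where $c_0=1$ and $c_s=1+\rho_sc_{s-1}\ge1$. By (2), $h_j^s$ is a function of the messages up to time $s$. For small $\eta>0$, let

$$
J_j=\{x:|c_tx+h_j^t|\le\eta\}.
$$

Let $L$ be the set of indices $j$ such that $\gamma_j\in J_j$ and every $x\in J_j$ satisfies

$$
|x|\le\eta^{-1/2},\qquad |c_sx+h_j^s|>\eta\quad\text{for all }s<t .
$$

Let $\mathcal G$ be generated by the patterns, the messages up to time $t$, the set $L$, and $(\gamma_j)_{j\notin L}$. The fields $\psi_j^t$ with $j\notin L$ are $\mathcal G$-measurable.

**Lemma 6.** *Suppose that all messages up to time $t$ have modulus at most $\eta^2$. On this event, given $\mathcal G$, the fields $(\psi_j^t)_{j\in L}$ are independent, with densities $(1+O(\sqrt\eta))/(2\eta)$ on $[-\eta,\eta]$.*

*Proof.* Move $(\gamma_j)_{j\in L}$ to any point of the box $\prod_{j\in L}J_j$. We claim that no message up to time $t$ changes.

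Suppose this is true up to time $s<t$. For $j\notin L$ the inputs $y_{\mu j}$ at time $s$ are unchanged. For $j\in L$ they keep their sign and have modulus greater than $\eta/2$. So all inputs are unchanged after clipping to $[0,\eta/2]$. Clipping commutes with order statistics, and the original messages have modulus less than $\eta/2$. By (3), the messages at time $s+1$ are unchanged. This proves the claim, and shows that $L$ and the $J_j$ are also unchanged.

Now fix the patterns, the set $L$ and $(\gamma_j)_{j\notin L}$. On the event in the lemma, the level sets of the messages are exactly these boxes. They are disjoint and have positive volume, so there are countably many. The conditional law of $(\gamma_j)_{j\in L}$ is therefore the product Gaussian law restricted to its box. The Gaussian density varies on $J_j$ by a factor $1+O(\sqrt\eta)$. ∎

To estimate $|L|$, put

$$
B=\big\{j:\ |\gamma_j|>\tfrac12\eta^{-1/2},\ \text{ or }\ |\psi_j^s|\le(1+2c_s)\eta\text{ for some }s<t\big\}.
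$$

Since $J_j$ has length at most $2\eta$, every $j\notin B$ with $|\psi_j^t|\le\eta$ lies in $L$. For fixed small $\eta$, the induction hypothesis gives the limiting proportions of three sets:

* the set $\{j:|\psi_j^t|\le\eta\}$ has proportion $\chi\eta+o(\eta)$;
* the set $B$ has proportion $O(\eta)$;
* their intersection has proportion $O(\eta^2)$.

The last bound holds because $\Psi_t$ has a bounded conditional density given the past. For $t=0$ the intersection is empty.

We now let $\eta=\eta_N\to0$ sufficiently slowly, with $\eta\ge1/\log N$. Put $\bar m=\mathbb E[m\mid\mathcal G]$. For some $K_N\to\infty$, the following $\mathcal G$-measurable statements hold with high probability:

$$
\begin{gathered}
\max_{\mu,\,s\le t}(\ell^s_\mu+d^s_\mu)\le\eta^2,\qquad |L|=(\chi+o(1))\eta N,\qquad \|A\|\le C,\\
\#\{j\notin L:|\psi_j^t|\le K_N/\sqrt N\}\le\eta^{3/4}\sqrt N,\qquad \max_\mu|\bar m_\mu|\le\eta^2\sqrt N .
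\end{gathered}\tag{12}
$$

The fourth follows from Lemma 5 and $|B|\le C\eta N$; it is trivial for $t=0$. For the fifth, convergence of the empirical law gives $\max|m_\mu|=o_P(\sqrt N)$. Lemma 6 and Hoeffding's inequality give $\max|m_\mu-\bar m_\mu|\le\log N$ with high probability. Also $\operatorname{Var}(m_\mu\mid\mathcal G)\le|L|/N$, so

$$
\|m-\bar m\|=o_P(\sqrt N).\tag{13}
$$

In the next two parts, estimates on the counts $\mathcal N_\mu$ are conditional on $\mathcal G$ and uniform on the event (12).

### 4. Location of the medians

Put

$$
\omega=\frac{\chi N}2,\qquad \tau=\frac{\sqrt{|L|}}2,\qquad
\mathcal N_\mu(u)=\#\{j:y_{\mu j}\le u\},\qquad F_\mu(u)=\mathbb E\,\mathcal N_\mu(u)-(n+1).
$$

The ratio $\tau/\omega$ is of order $\sqrt{\eta/N}$. By (4), $y_{\mu j}=-a_j^\mu\psi_j^t+b_{\mu j}$, where $b_{\mu j}\in[\ell_\mu,\ell_\mu+d_\mu]$ is $\mathcal G$-measurable. For $-\eta/2\le u\le u'\le\eta/2$, Lemma 6 gives

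$$
F_\mu(u')-F_\mu(u)=(1+o(1))\,\omega(u'-u)+\#\{j\notin L:u<y_{\mu j}\le u'\}.\tag{14}
$$

If $y_{\mu j}<\ell_\mu$ then $a_j^\mu W_j^t=1$, and this in turn implies $y_{\mu j}\le\ell_\mu+d_\mu$. Taking expectations,

$$
F_\mu(\ell_\mu-)\le\tfrac12\big(\sqrt N\,\bar m_\mu-1\big)\le F_\mu(\ell_\mu+d_\mu).\tag{15}
$$

Let $u_\mu=\inf\{u:F_\mu(u)\ge0\}$. The last term of (14) is nonnegative. Hence, for every $\mu$,

$$
|u_\mu-\ell_\mu|\le d_\mu+C\,\frac{|\bar m_\mu|+1}{\sqrt N},\qquad
|F_\mu(u)|\ge\frac\omega2|u-u_\mu|\quad\text{for }|u|\le\frac\eta2 .\tag{16}
$$

In particular $u_\mu=O(\eta^2)$. Hoeffding's inequality now gives

$$
\mathbb P\big(|y_\mu^\pm-u_\mu|>x\tau/\omega\big)\le2e^{-x^2/8}\qquad\text{for }0<x\tau/\omega\le\eta/4 .
$$

Let $\Omega$ be the event that $|y^\pm_\mu-u_\mu|\le\eta/4$ for all $\mu$. Its probability is at least $1-CNe^{-c\eta N}\to1$. On $\Omega$ we have $|y_\mu^\pm|\le\eta/2$, which proves the third limit in (9). Integrating the tail bound gives

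$$
\mathbb E\big[\mathbf 1_\Omega\,N(y_\mu^--u_\mu)^2\big]\le C\eta .\tag{17}
$$

Fix $K$, and call $\mu$ *regular* if $\sqrt N\ell_\mu\le K$, $|\bar m_\mu|\le K$ and $d_\mu\le N^{-3/4}$. For regular $\mu$ and $u,u'=O(N^{-1/2})$, the last term of (14) is at most $\eta^{3/4}\sqrt N=o(\tau)$, by (12). Then (14)–(16) give, uniformly over regular $\mu$ and bounded $x$,

$$
\sqrt N u_\mu=\sqrt N\ell_\mu-\bar m_\mu/\chi+o(1),\qquad
F_\mu(u_\mu+x\tau/\omega)=\tau\,(x+o(1)).\tag{18}
$$

For the other patterns, (16) bounds the squared error in the first relation by $C(Nd_\mu^2+\bar m_\mu^2+1)$. The induction hypothesis gives $\sum_\mu d_\mu^2=o_P(1)$, and only $O_P(N^{3/4})$ patterns have $d_\mu>N^{-3/4}$. By (13) and uniform integrability, the irregular patterns contribute at most $\varepsilon_KN$ with high probability, where $\varepsilon_K\to0$ as $K\to\infty$.

Together with (13) and (17), this shows that both $(\sqrt Nu_\mu)_\mu$ and $(\sqrt Ny^-_\mu)_\mu$ are within $o_P(\sqrt N)$ of $\sqrt N\ell-m/\chi$ in norm. Taking positive parts proves the second limit in (9). It also follows that the empirical law of $\sqrt Nu_\mu$ converges to the law of $\Lambda_t-Y_t/\chi$. This law has no atom, because $Z_t$ is nondegenerate given $Z_*,Z_0,\dots,Z_{t-1}$.

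### 5. The sum of the gaps

We have $y_\mu^-\le u<y_\mu^+$ exactly when $\mathcal N_\mu(u)=n+1$. Define

$$
I_\mu(x)=\tau\,\mathbf 1\{\mathcal N_\mu(u_\mu+x\tau/\omega)=n+1\}
$$

if $|u_\mu+x\tau/\omega|\le\eta/2$, and $I_\mu(x)=0$ otherwise. On $\Omega$,

$$
\omega d'_\mu=\int I_\mu(x)\,\mathbf 1\{u_\mu+x\tau/\omega\ge0\}\,dx .\tag{19}
$$

**First moments.** For $|u|\le\eta/2$, the random part of $\mathcal N_\mu(u)$ is a sum of $|L|$ independent Bernoulli variables with parameters in $[\frac15,\frac45]$. Split it into two halves. If $I_\mu(x)\ne0$, then by (16) one half deviates from its mean by at least $|x|\tau/4$. The other half must then take a prescribed value, which has probability at most $C/\tau$. By Hoeffding's inequality,

$$
\mathbb EI_\mu(x)\le Ce^{-cx^2}\qquad\text{for all $\mu$ and $x$}.\tag{20}
$$

Let $\mathfrak n$ be the standard normal density, and fix $T$. By (18) and the local limit theorem for Bernoulli sums, $\mathbb EI_\mu(x)\to\mathfrak n(x)$ uniformly over regular $\mu$ and $|x|\le T$. Put $D_\mu=\int_{-T}^TI_\mu(x)\,dx$.

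**Second moments.** Call a pair $(\mu,\nu)$ *good* if $|\sum_{j\in L}a_j^\mu a_j^\nu|\le|L|^{7/8}$. Since

$$
\sum_{\mu,\nu}\Big(\sum_{j\in L}a_j^\mu a_j^\nu\Big)^2\le N\|A\|^2\,M|L|,
$$

at most $CN^2|L|^{-3/4}$ pairs are not good. Each has $\mathbb ED_\mu D_\nu\le2T\tau\,\mathbb ED_\mu\le CT|L|^{1/2}$, so together they contribute $o(N^2)$.

Take a good pair of regular patterns. Put $u=u_\mu+x\tau/\omega$ and $u'=u_\nu+x'\tau/\omega$, with $|x|,|x'|\le T$. Each $j\in L$ contributes a pair of indicators to $(\mathcal N_\mu(u),\mathcal N_\nu(u'))$. As functions of $\psi_j^t$, they switch at the points

$$
a_j^\mu(b_{\mu j}-u)\qquad\text{and}\qquad a_j^\nu(b_{\nu j}-u').
$$

Both points are $O(N^{-1/2})=o(\eta)$. The two outer outcomes thus have probability $\frac12+o(1)$ each, and they differ by $(a_j^\mu,a_j^\nu)$. The covariance matrix of the two counts is therefore $\tau^2(\mathrm{Id}+o(1))$.

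Let $\Phi(\vartheta)$, $\vartheta\in[-\pi,\pi]^2$, be their characteristic function. A random vector taking values $w$ with probabilities $p_w$ has a characteristic function of modulus at most

$$
\exp\Big(-\sum_{\{w,w'\}}p_wp_{w'}\big(1-\cos(\vartheta\cdot(w-w'))\big)\Big).
$$

Each of the directions $\pm(1,1)$ and $\pm(1,-1)$ occurs for at least $|L|/3$ indices. Hence

$$
|\Phi(\vartheta)|\le\exp\big(-c\tau^2(1-\cos\vartheta_1\cos\vartheta_2)\big).\tag{21}
$$

Fourier inversion gives $\mathbb EI_\mu(x)I_\nu(x')\le C$.

The bound (21) has a second peak at $(\pi,\pi)$, which corresponds to a possible parity relation between the counts. To exclude it, suppose that

$$
\big|\,|u-\ell_\mu|-|u'-\ell_\nu|\,\big|\ge3N^{-3/4}.
$$

This fails only on a set of $(x,x')$ of area $O(TN^{-3/4}\omega/\tau)=o(1)$. By regularity, the two switching points are then at least $N^{-3/4}$ apart for every $j\in L$. The outcome between them has probability at least $N^{-3/4}$, and differs from one outer outcome by $(\pm1,0)$. Thus

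$$
|\Phi(\vartheta)|\le\exp\big(-c|L|N^{-3/4}\big)=o(\tau^{-2})\qquad\text{when }\cos\vartheta_1\le0 .
$$

When $\cos\vartheta_1>0$, the right side of (21) is at most $e^{-c\tau^2|\vartheta|^2}$. Rescale $\vartheta$ by $\tau$ in the inversion formula. The central limit theorem, (18) and dominated convergence give $\mathbb EI_\mu(x)I_\nu(x')=\mathfrak n(x)\mathfrak n(x')+o(1)$, uniformly outside the excluded set.

It follows that $\mathbb ED_\mu D_\nu\to(\int_{-T}^T\mathfrak n)^2$ uniformly over good regular pairs. By Chebyshev's inequality, any $\mathcal G$-measurable set $P$ of regular patterns satisfies

$$
\sum_{\mu\in P}D_\mu=|P|\int_{-T}^T\mathfrak n(x)\,dx+o_P(N).\tag{22}
$$

**Removing the truncations.** Fix $\delta>0$, and let $P$ be the set of regular patterns with $\sqrt Nu_\mu>\delta$. Recall that $\tau/\omega=o(N^{-1/2})$. For large $N$ and $|x|\le T$, the indicator in (19) equals one if $\mu\in P$, and zero if $\sqrt Nu_\mu<-\delta$. By (20),

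$$
\mathbb E\,\mathbf 1_\Omega\Big|\omega\sum_\mu d'_\mu-\sum_{\mu\in P}D_\mu\Big|
\le CNe^{-cT^2}+C\,\#\{\mu:\ \mu\text{ is irregular or }\sqrt N|u_\mu|\le\delta\}.
$$

Let $N\to\infty$, and then $T,K\to\infty$ and $\delta\to0$. By (22) and the limit law of $\sqrt Nu_\mu$,

$$
\frac\omega N\sum_\mu d'_\mu\to\alpha\,\mathbb P(\Lambda_{t+1}>0)
$$

in probability. Since $\omega=\chi N/2$, this is the fourth limit in (9).

### 6. The new fields

By (4),

$$
\phi^{t+1}_{\mu\to j}=a_j^\mu\big(\ell'_\mu+\tfrac12d'_\mu\big)+\tfrac12\varepsilon_{\mu j}d'_\mu,\qquad
\varepsilon_{\mu j}=a_j^\mu\big(2\cdot\mathbf 1\{y_{\mu j}\le y_\mu^-\}-1\big).
$$

On $\Omega$, if $|\psi_j^t|>\eta$ then $\varepsilon_{\mu j}=W_j^t$ for every $\mu$. There are only $o_P(N)$ other indices $j$, and $\sum_\mu d'_\mu=O_P(1)$. Moreover, $\|d'\|^2\le(\max_\mu d'_\mu)\sum_\mu d'_\mu=o_P(1)$. Summing over $\mu$ and using $\|A\|\le C$, we obtain

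$$
\big\|\psi^{t+1}-\rho_{t+1}\psi^t-\gamma-A^{\mathsf T}(\sqrt N\ell')-\beta_{t+1}W^t\big\|=o_P(\sqrt N).
$$

Comparison with (8) gives the first limit in (9), and completes the induction. ∎
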